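\documentclass[3p,times]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}
\title{On the least gain of predefined-time consensus protocols:\\ how far the algebraic connectivity can be beaten}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The predefined-time consensus protocols of Aldana-L\'opez et al.\ apply a nonlinear function either on every edge or once per node. If the function is normalized to have unit scalar settling time, their tuning rules ask for a gain of at least $1/(\lambda_2T_c)$, where $\lambda_2$ is the algebraic connectivity and $T_c$ is the deadline. This paper determines how far below this value the least sufficient gain can lie, for a fixed nondecreasing function and up to constants depending on it. For the edge-wise protocol on an unweighted graph with $n$ nodes, the saving is at most of order $\min\{(n^2\lambda_2)^{2/3},(n/\lambda_2)^{1/3}\}\le n^{2/3}$. On weighted graphs it is at most of order $n$. For a regular class of functions, which contains all the explicit examples of those authors, we find the exact order of the largest saving. For unweighted graphs this is done at every order of connectivity between $n^{-2}$ and $n/\ln^3n$. The function $e^{|z|}\mathrm{sign}(z)$ saves a factor of order $n^{2/3}/\ln n$ on suitable unweighted graphs, whereas every fixed function with power-law behavior at zero and at infinity has a strictly smaller exponent. The node-wise protocol never saves more than a constant factor. The constructions also work under arbitrary switching among relabeled copies of the graph, and they apply to formation control.
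\end{abstract}
\end{frontmatter}

\section{Introduction}

A linear consensus protocol on a connected undirected graph converges at a rate equal to the algebraic connectivity $\lambda_2$ of the graph~\cite{Fiedler,Olfati}. Nonlinear protocols can reach agreement in finite time~\cite{WangXiao}, and even within a time that does not depend on the initial state~\cite{Polyakov,Parsegov,ZuoTie}. In the latter case, a large enough gain enforces any deadline $T_c$ chosen by the user. This is known as predefined-time consensus.

The size of that gain has been estimated through $\lambda_2$. In~\cite{Robust}, for a family of functions built from two powers, a gain $m/(\lambda_2T_c)$ is shown to suffice for an edge-wise protocol on a graph with $m$ edges. For a node-wise protocol on $n$ nodes the corresponding gain is $n/(\lambda_2T_c)$. Aldana-L\'opez et al.~\cite{Source} extended both results to a large class of nonlinearities, which need not be homogeneous in the bi-limit~\cite{Andrieu}. One purpose of the larger class is to reduce the slack between $T_c$ and the true convergence time. The two kinds of protocol were compared by simulation in~\cite{Gomez}.

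These results are sufficient conditions. They leave open how much the choice of the nonlinearity can achieve. On two nodes it achieves nothing, since every normalized function needs the gain $1/(\lambda_2T_c)$ exactly. Moreover, no choice of the auxiliary data in~\cite{Source} certifies a smaller gain on any graph (Remark~\ref{rem:barrier}). The question is whether $1/(\lambda_2T_c)$ is a true barrier and, if it is not, what replaces it.

Related questions have been studied for a single power. Bungert and Burger~\cite{Bungert} bound the extinction times of homogeneous gradient flows by nonlinear Rayleigh quotients. Amir, Nazarov and Peres~\cite{ANP} give sharp polynomial bounds for asynchronous $\ell^p$-energy minimization on the slowest graphs, and Gan~\cite{Gan} studies how the consensus time of that process depends on the graph. A fixed-time nonlinearity is not homogeneous, and the effect studied here comes from the interplay between its behavior at small and at large arguments.

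\section{Contribution}

Let $T_A$ and $T_B$ be the worst-case settling times, at unit gain, of the edge-wise and the node-wise protocol. The least gains that meet the deadline are $T_A/T_c$ and $T_B/T_c$. We call $1/(\lambda_2T_A)$ the \emph{speed-up} of the edge-wise protocol. The nonlinearity $\Psi$ is nondecreasing and normalized by $\int_0^\infty dz/\Psi(z)=1$. Define
\begin{equation}\label{eq:IM}
I(M)=\int_0^\infty\frac{dz}{\Psi(z)+M\Psi(z/M)},\qquad
\M(n,\lambda)=\min\bigl\{(n^2\lambda)^{2/3},\,(n/\lambda)^{1/3}\bigr\}.
\end{equation}
The second quantity is at most $n^{2/3}$, with equality at $\lambda=1/n$.

The main result concerns regular $\Psi$ (Definition~\ref{def:J}) and $n^{-2}\le\lambda\le n/\ln^3n$. Among unweighted graphs with $n$ nodes and algebraic connectivity of order $\lambda$, the least value of $T_A$ is of order
\[
I(\M(n,\lambda))/\lambda .
\]
This gives the following largest speed-ups on $n$ nodes, up to constants depending on $\Psi$. The functions are those of~\cite[Lemma~4]{Source}, with normalizing constants omitted.
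\begin{center}
\begin{tabular}{lcc}
\hline
$\Psi(z)$ for $z>0$ & unweighted graphs & weighted graphs\\
\hline
$z^{1-p}\exp(z^p)$, \ $0<p\le1$ & $n^{2p/3}/\ln n$ & $n^{p}/\ln n$\\
$(e^{2z}-1)^{1/2}$ & $n^{1/3}/\sqrt{\ln n}$ & $\sqrt{n/\ln n}$\\
$(az^p+bz^q)^k$, \ $kp<1<kq$ & $n^{2\rho/3}$ & $n^{\rho}$\\
\hline
\end{tabular}
\end{center}
In the last row, $1/\rho=1/(1-kp)+1/(kq-1)$, so $\rho<1$. Without regularity, the speed-up of any fixed nondecreasing $\Psi$ is still $O(n^{2/3})$ on unweighted graphs and $O(n)$ on weighted ones. For the node-wise protocol, $1/(\lambda_2T_B)$ is bounded on all graphs by a constant depending on $\Psi$.

The lower bounds on $T_A$ and $T_B$ concern actual trajectories, so they limit every method of analysis. Their constants depend on $\Psi$. They cover a function that changes with the graph only as long as $\sup_z z/\Psi(z)$ stays bounded away from zero. The constant in the unweighted construction is absolute but large, so that result is an asymptotic one.

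Section~\ref{sec:prelim} fixes the setting and proves two basic estimates. Section~\ref{sec:main} contains the lower bounds and the matching constructions. Section~\ref{sec:formation} treats formation control, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graph theory}

Graphs are undirected and connected, with $n\ge2$ nodes, $m$ edges, and no loops or multiple edges. The edge $ij$ has weight $a_{ij}>0$, and the graph is \emph{unweighted} if all weights equal one. The incidence matrix $D$ has one column per edge, with entries $\sqrt{a_{ij}}$ and $-\sqrt{a_{ij}}$ in rows $i$ and $j$. The Laplacian is $Q=DD^T$.

The Euclidean norm is written $\|\cdot\|$. The disagreement of $x\in\mathbb{R}^n$ is $\delta(x)=x-\frac1n(\one^Tx)\one$, so that $\|\delta(x)\|=\min_c\|x-c\one\|$. The algebraic connectivity is
\begin{equation}\label{eq:rayleigh}
\lambda_2=\min_{\delta(x)\ne0}\frac{\|D^Tx\|^2}{\|\delta(x)\|^2}.
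\end{equation}
Every unweighted graph satisfies $4/n^2\le2(1-\cos(\pi/n))\le\lambda_2\le n$~\cite{Fiedler}. Hence $\M(n,\lambda_2)\ge1$ for such graphs. We write $H_k=1+\frac12+\dots+\frac1k\le1+\ln k$.

\subsection{The protocols and their settling times}

\begin{assumption}\label{as:psi}
The function $\Psi:\mathbb{R}\to\mathbb{R}$ is odd. On $(0,\infty)$ it is continuous, positive and nondecreasing, and $\int_0^\infty dz/\Psi(z)=1$.
\end{assumption}

This assumption is in force throughout. The predefined-time consensus function of~\cite{Source} is $\Omega(z)=z\Psi(z)$. Monotonicity of $\Psi$ holds whenever $\Omega$ is convex with $\Omega(0)=0$, which includes all the explicit examples of~\cite{Source}. The normalization only fixes the unit of gain.

The agents obey $\dot x_i=u_i$. With a common gain $\kappa>0$, the two protocols of~\cite{Source} are
\begin{align}
u_i&=\kappa\sum_{j\sim i}\sqrt{a_{ij}}\,\Psi\bigl(\sqrt{a_{ij}}(x_j-x_i)\bigr),\tag{A}\label{A}\\
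u_i&=\kappa\,\Psi\Bigl(\sum_{j\sim i}a_{ij}(x_j-x_i)\Bigr).\tag{B}\label{B}
\end{align}
Since $\Psi$ may jump at zero, solutions are taken in the sense of Filippov~\cite{Filippov}. Put $\Psi[z]=\{\Psi(z)\}$ for $z\neq0$ and $\Psi[0]=[-\Psi(0^+),\Psi(0^+)]$. Let $\kappa=1$ and $v=D^Tx$. For almost every $t$, a solution of \eqref{A} satisfies $\dot x=-D\xi$ with $\xi_e\in\Psi[v_e]$. A solution of \eqref{B} satisfies $\dot x=-\xi$ with $\xi_i\in\Psi[(Qx)_i]$.

\begin{definition}
$T_A(\X)$ and $T_B(\X)$ are the suprema, over all solutions of \eqref{A} and \eqref{B} on the graph $\X$ with $\kappa=1$, of the time needed to reach consensus.
\end{definition}

A gain $\kappa$ divides these times by $\kappa$. A dynamic network may remain in any one of its topologies forever, so lower bounds for static graphs apply to dynamic networks as well.

For protocol \eqref{A}, introduce the energy and the dissipation
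\[
E(x)=\sum_e\int_0^{|v_e|}\Psi(z)\,dz,\qquad P(x)=\sum_e\Omega(|v_e|),\qquad v=D^Tx.
\]
For a measurable function $R\ge0$ on $(0,\infty)$, define the norm $\|R\|_*$ by
\[
\|R\|_*^2=\frac12\int_0^\infty\frac{R(u)^2}{u^2}\,du .
\]
The next lemma restates two standard gradient-flow estimates; see~\cite{Bungert} for the homogeneous case. The second is put in a form that allows the triangle inequality to be used.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[i)] $T_A(\X)\ge\|\delta(x)\|^2/E(x)$ whenever $\delta(x)\ne0$.
\item[ii)] Suppose that $P(x)\le u$ implies $\|\delta(x)\|\le R(u)$, for all $x$ and all $u>0$. Then $T_A(\X)\le\|R\|_*^2$. The same bound holds under arbitrary switching among graphs that all have this property, and the consensus value is the initial average.
\end{enumerate}
\end{lemma}

\begin{proof}
For i), note that $\dot v_e=0$ almost everywhere on the set of times where $v_e=0$. Hence $\dot E=\xi^T\dot v=-\|\dot x\|^2$ almost everywhere. If a solution starting at $x$ is in consensus at time $T$, then
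\[
\|\delta(x)\|^2\le\|x(T)-x\|^2\le T\int_0^T\|\dot x\|^2dt=T\,E(x).
\]

For ii), the average is constant because $\one^TD=0$. The function $V=\frac12\|\delta(x)\|^2$ satisfies $\dot V=-v^T\xi=-P$. Before consensus is reached, $P>0$ and
\[
1=-\dot V\int_P^\infty\frac{du}{u^2}\le-\dot V\int_0^\infty 1_{\{V\le R(u)^2/2\}}\frac{du}{u^2}.
\]
Now integrate in time. Since $V$ is nonincreasing and nonnegative, the time integral of $-\dot V\,1_{\{V\le c\}}$ is at most $c$. The elapsed time is therefore at most $\|R\|_*^2$. The function $V$ does not depend on the graph, so the argument also covers switching.
\end{proof}

For $M\ge1$ put
\[
\Omega_M(z)=\Omega(z)+M^2\Omega(z/M)=z\bigl(\Psi(z)+M\Psi(z/M)\bigr).
\]
Both $\Omega$ and $\Omega_M$ are increasing bijections of $[0,\infty)$. Let $\omega$ and $\omega_M$ be their inverses. By Fubini's theorem, $\|\omega\|_*^2=\int_0^\infty z\,dz/\Omega(z)$, and likewise for $\omega_M$. Thus, for every $c>0$,
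\begin{equation}\label{eq:norms}
\|\omega(c\,\cdot)\|_*^2=c,\qquad\|\omega_M(c\,\cdot)\|_*^2=c\,I(M).
\end{equation}

\begin{remark}\label{rem:barrier}
On a static graph, the gains in~\cite{Source} have the form $\beta^{d-2}/(\lambda_2T_c)$. They come from a function $\hat\Omega$ with $\int_0^\infty z\,dz/\hat\Omega(z)=1$ and $\hat\Omega(\beta\|x\|)\le\beta^d\sum_i\Omega(x_i)$. Taking $x=(z,0,\dots,0)$ gives
\[
1=\int_0^\infty\frac{z\,dz}{\Omega(z)}\le\beta^d\int_0^\infty\frac{z\,dz}{\hat\Omega(\beta z)}=\beta^{d-2}.
\]
So these gains are never below $1/(\lambda_2T_c)$.

For \eqref{A}, a gain within a logarithm of this value always suffices. Indeed, if $P(x)\le u$, the $k$-th largest $|v_e|$ is at most $\omega(u/k)$. Lemma~\ref{lem:basic} with $R(u)^2=\lambda_2^{-1}\sum_{k\le m}\omega(u/k)^2$ then gives $T_A\le H_m/\lambda_2$.
\end{remark}

\section{Main Result}\label{sec:main}

Below, $\lesssim$ and $\asymp$ hide constants that depend only on $\Psi$. The constructions will be measured by $I(M)$, and the lower bounds by a companion quantity $J(M)$.

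\begin{definition}\label{def:J}
For $z>0$ and $M\ge1$, let
\[
\tau(z)=\frac{z}{\Psi(z)},\qquad\mu=\sup_{z>0}\tau(z)\in(0,1],\qquad J(M)=\sup_{r>0}\ \min_{r\le z\le Mr}\tau(z).
\]
The function $\Psi$ is \emph{regular} if there are $\varepsilon>0$ and $C_0\ge1$ such that $\tau(z)\le C_0(z/z')^\varepsilon\tau(z')$ for $z\le z'\le1$, and $\tau(z')\le C_0(z/z')^\varepsilon\tau(z)$ for $1\le z\le z'$.
\end{definition}

\begin{lemma}\label{lem:IJ}
Let $M,M'\ge1$.
\begin{enumerate}
\item[i)] $I(M)\ge1/(M+1)$, and $I(M)\le\max\{M/M',M'/M\}\,I(M')$.
\item[ii)] $J$ is nonincreasing, $J(1)=\mu$, and $\mu/M\le J(M)\le2I(M)$.
\item[iii)] If $\Psi$ is regular, then $I(M)\asymp J(M)$. Both are of order $\tau(r)$ for any $r\in[1/M,1]$ with $\tau(r)\asymp\tau(Mr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim in i) follows from $\Psi(z/M)\le\Psi(z)$. If $M\le M'$, the denominator in $I(M')$ is at most $M'/M$ times the one in $I(M)$. If $M=cM'$ with $c\ge1$, the substitution $z=cw$ gives $I(M)\le cI(M')$.

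In ii), the first two claims are immediate. Since $\Psi$ is nondecreasing, $\tau\ge\tau(z)/M$ on $[z/M,z]$, so $J(M)\ge\mu/M$. If $\tau\ge h$ on $[r,Mr]$, then $\Psi(z)+M\Psi(z/M)\le2Mr/h$ for $0<z\le Mr$. Hence $I(M)\ge h/2$.

For iii), let $r\in[1/M,1]$. Regularity gives $J(M)\ge C_0^{-1}\min\{\tau(r),\tau(Mr)\}$. Splitting the integral in \eqref{eq:IM} at $Mr$ gives
\[
I(M)\le\int_0^r\tau(z)\frac{dz}z+\int_{Mr}^\infty\tau(z)\frac{dz}z\le\frac{C_0}{\varepsilon}\bigl(\tau(r)+\tau(Mr)\bigr).
\]
By ii), it remains to find $r$ for which $\tau(r)$ and $\tau(Mr)$ are within a factor $C_0$ of each other. If they are never equal on $[1/M,1]$, then by continuity one of them is always the smaller. Take $r=1$ if the smaller one is $\tau(r)$, and $r=1/M$ otherwise.
\end{proof}

\begin{lemma}\label{lem:examples}
The following functions are regular, and the stated estimates hold for $M\ge2$.
\begin{enumerate}
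\item[i)] If $\Psi(z)=\frac1pz^{1-p}\exp(z^p)$ with $0<p\le1$, then $I(M)\asymp M^{-p}\ln M$.
\item[ii)] If $\Psi(z)=\frac\pi2(e^{2z}-1)^{1/2}$, then $I(M)\asymp(\ln M/M)^{1/2}$.
\item[iii)] If $\Psi(z)\asymp z^{p_0}$ on $(0,1]$ and $\Psi(z)\asymp z^{p_\infty}$ on $[1,\infty)$, with $0\le p_0<1<p_\infty$, then $I(M)\asymp M^{-\rho}$, where $1/\rho=1/(1-p_0)+1/(p_\infty-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each case, regularity is read off from the form of $\tau$, and Lemma~\ref{lem:IJ}~iii) is applied.

In i), $\tau(z)=pz^pe^{-z^p}$, and $\tau(r)=\tau(Mr)$ for $r^p=p\ln M/(M^p-1)$.

In ii), $\tau(z)\asymp z^{1/2}$ on $(0,1]$ and $\tau(z)\asymp ze^{-z}$ on $[1,\infty)$. For $M\ge e^2$, take $r=z/M$, where $z\ge1$ solves $e^{2z}=Mz$. Then $z\asymp\ln M$. Smaller values of $M$ are covered by Lemma~\ref{lem:IJ}~i).

In iii), $\tau(z)\asymp\min\{z^{1-p_0},z^{1-p_\infty}\}$. Take $r=M^{-(p_\infty-1)/(p_\infty-p_0)}$.
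\end{proof}

\subsection{A lower bound for the edge-wise protocol on every graph}

We first reduce the problem to the construction of a test vector.

\begin{lemma}\label{lem:test}
Let $g\in\mathbb{R}^n$ be nonconstant, $v=D^Tg$ and $M\ge1$. Then
\[
T_A(\X)\ge\frac{2J(M)\,\|\delta(g)\|^2}{\|v\|^2+2\|v\|_1\|v\|_\infty/M}.
\]
\end{lemma}

\begin{proof}
Suppose that $\tau\ge h>0$ on $[r,Mr]$. The claimed bound is invariant under scaling of $g$, so assume $\|v\|_\infty=Mr$. For $0<z\le Mr$ we have $\Psi(z)\le\max\{z,r\}/h\le(z+r)/h$. Hence
\[
E(g)\le\frac1h\Bigl(\frac12\|v\|^2+r\|v\|_1\Bigr).
\]
Apply Lemma~\ref{lem:basic}~i), and take the supremum over $r$ and $h$.
\end{proof}

The next lemma is a statement about graphs alone. Its proof combines two classical devices: the sweep over the level sets of an eigenvector used in Cheeger inequalities~\cite{Mohar}, and the truncation method of Maz'ya~\cite{Mazya}. The exponents come from the fact that a short interval of the sweep order can contain only a few edges.

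\begin{lemma}\label{lem:graph}
Every unweighted graph has a nonconstant vector $g$ such that $v=D^Tg$ satisfies
\[
\|v\|^2\le16\lambda_2\|\delta(g)\|^2,\qquad\|v\|_1\|v\|_\infty\le80\,\M(n,\lambda_2)\,\lambda_2\|\delta(g)\|^2 .
\]
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_2$ and $\M=\M(n,\lambda)$. Let $Qf=\lambda f$ with $f\neq0$. Choose the sign of $f$ so that at most $n/2$ entries are positive, and number the nodes so that $f_1\ge\dots\ge f_n$.

\emph{Choice of a truncation.} For $t>0$ let
\[
g^t_i=\min\{(f_i-t)_+,t\},\qquad F(t)=\lambda\sum_{f_i>t}f_i .
\]
Since $g_i^t=t$ for $t\le f_i/2$,
\[
\int_0^\infty F(t)\,dt=\lambda\sum_{f_i>0}f_i^2\le8\lambda\int_0^\infty\|g^t\|^2\frac{dt}t .
\]
Both integrands vanish for $t\ge f_1$. So some $t\in(0,f_1)$ satisfies $tF(t)\le8\lambda\|g^t\|^2$. Fix this $t$, and put
\[
g=g^t,\quad F=F(t),\quad k=|\{i:f_i>t\}|,\quad A=\sqrt{tF},\quad\eta=\sqrt{F/t}.
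\]
The support of $g$ is $\{1,\dots,k\}$, with $1\le k\le n/2$. By the Cauchy--Schwarz inequality, $\|\delta(g)\|^2\ge\frac12\|g\|^2$. Also $F\ge\lambda kt$ and $\|g\|^2\le kt^2$. Consequently,
\begin{equation}\label{eq:Aeta}
A^2\le16\lambda\|\delta(g)\|^2,\qquad\lambda k\le\eta^2\le8\lambda k .
\end{equation}

\emph{Flux through the cuts.} For $l\le k$, let $C_l$ be the set of edges $ij$ with $i\le l<j$. The map $f_i\mapsto g_i$ is nondecreasing and $1$-Lipschitz, so
\begin{equation}\label{eq:flux}
\sum_{e\in C_l}|v_e|\le\sum_{ij\in C_l}(f_i-f_j)=\sum_{i\le l}(Qf)_i=\lambda\sum_{i\le l}f_i\le F .
\end{equation}
Every edge with $v_e\ne0$ lies in one of these cuts, and $|v_e|$ is the sum of $g_l-g_{l+1}$ over the cuts that contain it. Therefore
\[
\|v\|_\infty\le\min\{t,F\}=A\min\{\eta^{-1},\eta\},\qquad
\|v\|^2=\sum_{l\le k}(g_l-g_{l+1})\sum_{e\in C_l}|v_e|\le tF=A^2 .
\]
Together with \eqref{eq:Aeta}, this proves the first claim.

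\emph{Short and long edges.} Let $y=(k\eta^2)^{1/3}$. Divide $\{1,\dots,k\}$ into at most $k/y+1$ consecutive blocks, each with at most $\lceil y\rceil$ nodes. There are no multiple edges, so at most $ky$ edges have both ends in the same block. By the Cauchy--Schwarz inequality, they contribute at most $\sqrt{ky}\,A$ to $\|v\|_1$. Every other edge with $v_e\ne0$ lies in the cut at the end of some block. By \eqref{eq:flux},
\[
\|v\|_1\le\sqrt{ky}\,A+(k/y+1)F=2k^{2/3}\eta^{1/3}A+F .
\]
Since $F\|v\|_\infty\le Ft=A^2$, it follows that
\[
\|v\|_1\|v\|_\infty\le A^2\bigl(1+2\min\{k^{2/3}\eta^{4/3},\,k^{2/3}\eta^{-2/3}\}\bigr).
\]
By \eqref{eq:Aeta} and $k\le n/2$, the two terms in the minimum are at most $2(n^2\lambda)^{2/3}$ and $(n/\lambda)^{1/3}$, respectively. The right-hand side is thus at most $(1+4\M)A^2\le5\M A^2$. This proves the second claim.
\end{proof}

\begin{theorem}[Necessary gain for the edge-wise protocol]\label{th:lower}
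Every weighted graph satisfies
\[
T_A(\X)\ge\frac{2J(\sqrt m)}{3\lambda_2}\ge\frac{2\mu}{3\sqrt m\,\lambda_2}.
\]
Every unweighted graph also satisfies
\[
T_A(\X)\ge\frac{J(\M(n,\lambda_2))}{88\,\lambda_2}\ge\frac{\mu}{88\,\M(n,\lambda_2)\,\lambda_2}\ge\frac{\mu}{88\,n^{2/3}\lambda_2}.
\]
\end{theorem}

\begin{proof}
For the first line, apply Lemma~\ref{lem:test} with $M=\sqrt m$ to a minimizer of \eqref{eq:rayleigh}, and use $\|v\|_1\|v\|_\infty\le\sqrt m\,\|v\|^2$. For the second, apply it with $M=\M(n,\lambda_2)$ to the vector of Lemma~\ref{lem:graph}. The bounds in terms of $\mu$ follow from Lemma~\ref{lem:IJ}~ii).
\end{proof}

\subsection{Networks that attain the lower bound}

The idea is to connect distant parts of the network in two ways that have equal linear conductance. A few shortcut edges carry large differences, and they dominate where $\Psi$ is superlinear. A thick chain carries many differences that are $M$ times smaller, and it dominates where $\Psi$ is sublinear. The network then uses the faster of the two at every amplitude, which is what $I(M)$ measures. Shortcuts are needed at all dyadic lengths, since otherwise the interior of the chain would be slow. They are placed in the pattern of a binary indexed tree~\cite{Fenwick}.

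Let $n\ge8$ and $n^{-2}\le\lambda\le n/\ln^3n$. Put
\[
W=\lfloor(n^2\lambda)^{1/3}\rfloor,\qquad L=\lfloor n/W\rfloor .
\]
Let $M$ be the largest power of two not exceeding $\min\{W^2,L-1\}$, and let $B=\lfloor W^2/M\rfloor$. Directly from these definitions,
\begin{equation}\label{eq:param}
L\ge\max\Bigl\{2,\frac{\ln n}2\Bigr\},\quad n\le2LW,\quad\frac{W^2}2\le BM\le W^2,\quad\frac\lambda8\le\frac W{L^2}\le4\lambda,\quad\frac18\le\frac M{\M(n,\lambda)}\le2 .
\end{equation}

\begin{definition}\label{def:graph}
Divide the nodes into layers $V_0,\dots,V_{L-1}$. Each layer has $W$ nodes, except that the last one also receives the remaining $n-LW<W$ nodes. The unweighted graph $\X^0_{n,\lambda}$ joins any two nodes that lie in the same layer or in consecutive layers.

For $1\le i<L$, let $s_i$ be the largest power of two that divides $i$ and is at most $M$. Choose any $B$ pairs in $V_{i-s_i}\times V_i$, and call them the \emph{shortcuts of layer $i$}. The unweighted graph $\X_{n,\lambda}$ is obtained from $\X^0_{n,\lambda}$ by adding every shortcut that is not already an edge.
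\end{definition}

\begin{theorem}[Sufficient gain on chains with shortcuts]\label{th:upper}
Let $n\ge8$ and $n^{-2}\le\lambda\le n/\ln^3n$. Both $\X^0_{n,\lambda}$ and $\X_{n,\lambda}$ have algebraic connectivity in $[\lambda/16,256\lambda]$. There is an absolute constant $C$ such that, for every $\Psi$ satisfying Assumption~\ref{as:psi},
\[
T_A(\X_{n,\lambda})\le C\,\frac{I(\M(n,\lambda))}{\lambda}.
\]
The same bound holds for average consensus under arbitrary switching among graphs on the $n$ nodes that each contain a relabeled copy of $\X_{n,\lambda}$.
\end{theorem}

\begin{proof}
Given $x$, let $v=D^Tx$, and let $y_i$ be the mean of $x$ on $V_i$. Each layer is a clique, so
\begin{equation}\label{eq:inside}
\sum_i\sum_{j\in V_i}(x_j-y_i)^2\le\frac1W\sum_{e\text{ inside a layer}}v_e^2 .
\end{equation}
Also, $y_i-y_{i-1}$ is the mean of the differences of $x$ along the edges between $V_{i-1}$ and $V_i$. There are at least $W^2$ such edges.

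\emph{Algebraic connectivity.} By the Cauchy--Schwarz inequality, $(y_i-y_0)^2$ is at most $L/W^2$ times the sum of $v_e^2$ over the edges between consecutive layers. With \eqref{eq:inside} and $n\le2LW$, this gives
\[
\|\delta(x)\|^2\le\|x-y_0\one\|^2=\sum_i\sum_{j\in V_i}(x_j-y_i)^2+\sum_i|V_i|(y_i-y_0)^2\le\frac{2L^2}W\|v\|^2 .
\]
For the opposite direction, let $g$ equal $i$ on $V_i$. Then
\begin{equation}\label{eq:ramp}
\|\delta(g)\|^2\ge WL(L^2-1)/12\ge WL^3/16 .
\end{equation}
The edges between consecutive layers contribute at most $2LW^2$ to $\|D^Tg\|^2$. At most $L/s$ indices have $s_i=s$. So the shortcuts contribute at most $\sum_sB(L/s)s^2\le2BLM\le2LW^2$, where $s$ runs over the powers of two up to $M$. Hence $W/(2L^2)\le\lambda_2\le64W/L^2$ for both graphs, and \eqref{eq:param} gives the first claim.

\emph{Local dissipation.} Now consider $\X_{n,\lambda}$. Let $b_i=|y_i-y_{i-s_i}|$. Let $P_i$ be the sum of $\Omega(|v_e|)$ over the edges with both ends in $V_{i-s_i}\cup\dots\cup V_i$. We claim that
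\begin{equation}\label{eq:local}
B\,\Omega_M(b_i/6)\le2P_i .
\end{equation}
Assume $b_i>0$. For each shortcut $(j,j')$ of layer $i$,
\[
b_i\le\frac1{|V_{i-s_i}|}\sum_{l\in V_{i-s_i}}|x_l-x_j|+|x_j-x_{j'}|+\frac1{|V_i|}\sum_{l\in V_i}|x_{j'}-x_l| .
\]
Averaging over the $B$ shortcuts gives $b_i\le\sum_e\theta_e|v_e|$ with $\sum_e\theta_e\le3$. Each node meets fewer than $2W$ of these shortcuts, so $\theta_e\le4/B$ for every $e$. Lemma~\ref{lem:trunc} in the Appendix yields
\[
P_i\ge\tfrac18Bb_i\,\Psi(b_i/6).
\]
Passing through the $s_i$ pairs of consecutive layers gives a second inequality $b_i\le\sum_e\theta_e|v_e|$, this time with $\sum_e\theta_e\le M$ and $\theta_e\le W^{-2}\le1/(BM)$. The same lemma yields
\[
P_i\ge\tfrac12BMb_i\,\Psi\bigl(b_i/(2M)\bigr)\ge\tfrac12BMb_i\,\Psi\bigl(b_i/(6M)\bigr).
\]
Together these give $B\,\Omega_M(b_i/6)\le\frac43P_i+\frac13P_i$, which proves \eqref{eq:local}.

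Suppose from now on that $P(x)\le u$. For a fixed $s$, each edge is counted in at most two of the sums $P_i$ with $s_i=s$. Hence $\sum_{s_i=s}\Omega_M(b_i/6)\le4u/B$. The $k$-th largest of the numbers $b_i$ with $s_i=s$ is therefore at most
\[
r_k(u)=6\,\omega_M\Bigl(\frac{4u}{Bk}\Bigr).
\]
By \eqref{eq:norms}, $\|r_k\|_*^2=144\,I(M)/(Bk)$.

\emph{Decomposition by scale.} Iterating $i\mapsto i-s_i$ defines a route from every layer to layer $0$. The route first removes the binary digits of $i$ that are below $M$, one at a time, and then takes steps of length $M$. Accordingly, write
\[
x-y_0\one=x^{(0)}+\sum_sx^{(s)},
\]
where $s$ runs over the powers of two up to $M$. On $V_i$, the vector $x^{(0)}$ equals $x-y_i$. The vector $x^{(s)}$ is constant on $V_i$ and equals the sum of the increments $y_l-y_{l-s}$ over the steps of length $s$ on the route from $i$. We bound each $\|x^{(s)}\|$ by a function $R_s(u)$, and measure these functions in the unit $\Lambda=L^2I(M)/W$.

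For $x^{(0)}$, inequality \eqref{eq:inside} allows $R_0(u)^2=W^{-1}\sum_{k\le m}\omega(u/k)^2$. We have $H_m\le3\ln n\le6L$, and $I(M)\ge1/(M+1)\ge1/L$. Thus
\[
\|R_0\|_*^2=H_m/W\le6\Lambda .
\]

Next let $s=2^{-j}M$ with $j\ge1$. A route has at most one step of length $s$. The step of this length that leaves layer $l$ is used only by the layers $l,\dots,l+s-1$, which contain at most $2sW$ nodes. We may therefore take $R_s^2=2sW\sum_{k\le L/s}r_k^2$. Since $H_{\lfloor L/s\rfloor}\le1+\ln(L/M)+j\le(1+j)L/M$ and $1/B\le2L/W^2$,
\[
\|R_s\|_*^2=\frac{288\,sW\,H_{\lfloor L/s\rfloor}\,I(M)}B\le576\,(1+j)\,2^{-j}\Lambda .
\]

Finally, for $s=M$ take $R_M=\sqrt n\sum_{k\le L/M}r_k$. The triangle inequality and $\sum_{k\le N}k^{-1/2}\le2\sqrt N$ give
\[
\|R_M\|_*^2\le\frac{576\,nL\,I(M)}{BM}\le2304\,\Lambda .
\]

\emph{Conclusion.} We have $\|\delta(x)\|\le R(u)$ with $R=R_0+\sum_sR_s$, and
\[
\|R\|_*\le\Bigl(\sqrt6+48+24\sum_{j\ge1}\sqrt{(1+j)2^{-j}}\Bigr)\sqrt\Lambda\le200\sqrt\Lambda .
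\]
By \eqref{eq:param} and Lemma~\ref{lem:IJ}~i), $\Lambda\le64\,I(\M(n,\lambda))/\lambda$. Lemma~\ref{lem:basic}~ii) now gives the bound on $T_A$. Relabeling the nodes does not change $R$, and adding edges only increases $P$. So the same lemma covers switching.
\end{proof}

When weights are allowed, the long chain can be replaced by light edges.

\begin{theorem}[Sufficient gain on weighted graphs]\label{th:weighted}
Let $n\ge4$ and $K=\lfloor n^2/4\rfloor-1$. There is a weighted graph $\X$ with $n$ nodes such that, for every $\Psi$ satisfying Assumption~\ref{as:psi},
\[
\lambda_2T_A(\X)\le3I(\sqrt K)\le9I(n).
\]
The same bound holds under arbitrary switching among relabeled copies of $\X$.
\end{theorem}

\begin{proof}
Take two stars with $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ nodes, and give their edges a weight $a$. Join the two centers by an edge of weight $1$. Join each of the other $K$ pairs of nodes in different stars by an edge of weight $1/K$. Let $\nu=(K+1)/n\le n/4$. The indicator vector of one star shows that $\lambda_2\le2/\nu$.

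Suppose that $P(x)\le u$, and put $\zeta=\omega(u)/\sqrt a$. Every node is within $\zeta$ of the center of its star. Let $\Delta$ be the absolute difference between the two centers. Any two nodes in different stars then differ by at least $z=(\Delta-2\zeta)_+$, so
\[
u\ge\Omega(z)+K\,\Omega(z/\sqrt K)=\Omega_{\sqrt K}(z).
\]
It follows that
\[
\|\delta(x)\|\le\sqrt\nu\,\Delta+\sqrt n\,\zeta\le\sqrt\nu\,\omega_{\sqrt K}(u)+2\sqrt{n/a}\;\omega(u).
\]
Lemma~\ref{lem:basic}~ii) and \eqref{eq:norms} give
\[
\sqrt{\lambda_2T_A}\le\sqrt{2I(\sqrt K)}+\sqrt{8n/(\nu a)},
\]
also under switching. Since $I(\sqrt K)\ge1/n$, a large enough $a$, depending only on $n$, gives the first inequality. The second follows from Lemma~\ref{lem:IJ}~i), because $n/3\le\sqrt K\le n$.
\end{proof}

\begin{corollary}[The largest speed-up]\label{cor:main}
Let $\Psi$ be regular and $n\ge8$.
\begin{enumerate}
\item[i)] Let $n^{-2}\le\lambda\le n/\ln^3n$. Over the unweighted graphs with $n$ nodes and $\lambda/16\le\lambda_2\le256\lambda$,
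\[
\min T_A\asymp I(\M(n,\lambda))/\lambda .
\]
\item[ii)] Over all unweighted graphs with $n$ nodes, $\min\lambda_2T_A\asymp I(n^{2/3})$.
\item[iii)] Over all weighted graphs with $n$ nodes, $\inf\lambda_2T_A\asymp I(n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem~\ref{th:lower} and Lemma~\ref{lem:IJ}. For ii) and iii), use also $\M(n,\lambda_2)\le n^{2/3}$ and $\sqrt m\le n$. The upper bounds are Theorem~\ref{th:upper}, with $\lambda=1/n$ for ii), and Theorem~\ref{th:weighted}.
\end{proof}

Corollary~\ref{cor:main} and Lemma~\ref{lem:examples} give the table in Section~2. They also quantify the benefit of leaving the class of functions that are homogeneous in the bi-limit. Fix the behavior $z^{p_0}$ at the origin. Any power law at infinity has $\rho<1-p_0$. The exponential function in Lemma~\ref{lem:examples}~i) with $p=1-p_0$ reaches the exponent $1-p_0$, up to a logarithm.

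\begin{remark}
The bound $\mu/(88\,\M\lambda_2)$ in Theorem~\ref{th:lower} is attained up to an absolute factor if $\Psi$ may depend on $n$ and $\lambda$. Take $\Psi(z)=(1+1/\M)\max\{1,z\}^{\M+1}$ for $z>0$, with $\M=\M(n,\lambda)$. Then $\mu\ge1/2$. Splitting \eqref{eq:IM} at $z=1$ gives $I(\M)\le2/\M$, and Theorem~\ref{th:upper} applies.
\end{remark}

The shortcuts change $\lambda_2$ by at most a constant factor, but they can change the settling time by a power of $n$. This limits every tuning rule that uses only $n$ and a lower bound on $\lambda_2$.

\begin{corollary}[Unavoidable slack]\label{cor:slack}
Let $n$, $\lambda$ and $C$ be as in Theorem~\ref{th:upper}. Suppose that a gain makes \eqref{A} meet the deadline $T_c$ on every unweighted graph with $n$ nodes and $\lambda_2\ge\lambda/16$. With that gain, every solution on $\X_{n,\lambda}$ reaches consensus by the time $192\,C\mu^{-1}I(\M(n,\lambda))\,T_c$.
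\end{corollary}

\begin{proof}
On $\X^0_{n,\lambda}$, the vector $g$ of \eqref{eq:ramp} has $|v_e|\in\{0,1\}$ and $\|v\|^2\le2LW^2$. Lemma~\ref{lem:test} with $M=1$ gives
\[
T_A(\X^0_{n,\lambda})\ge\frac{\mu L^2}{48W}\ge\frac\mu{192\lambda}.
\]
The gain is therefore at least $\mu/(192\lambda T_c)$. Now apply Theorem~\ref{th:upper}.
\end{proof}

\begin{example}\label{ex:exp}
Let $\Psi(z)=e^{|z|}\mathrm{sign}(z)$. The graph $\X_{n,1/n}$ has $m\asymp n^{4/3}$ and $\lambda_2\asymp1/n$. The rule of~\cite{Source} for this function asks for the gain $m/(\lambda_2T_c)\asymp n^{7/3}/T_c$. By Theorems~\ref{th:lower} and~\ref{th:upper}, the least sufficient gain is of order $n^{1/3}\ln n/T_c$.

On weighted graphs the effect is visible at moderate size. Here $I(M)\le\int_0^\infty dz/(e^z+M)=\ln(1+M)/M$. For $n=1000$, the graph of Theorem~\ref{th:weighted} therefore meets the deadline with a gain more than $26$ times smaller than $1/(\lambda_2T_c)$.
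\end{example}

\subsection{The node-wise protocol has a bounded speed-up}

\begin{theorem}[Necessary gain for the node-wise protocol]\label{th:node}
Every weighted graph satisfies $T_B(\X)\ge\mu/(2\lambda_2)$.
\end{theorem}

\begin{proof}
Let $Qf=\lambda_2f$ with $\|f\|_\infty=1$. Fix $z>0$ and start at $x=zf/\lambda_2$. Put $w=Qx$, so that $\|w(0)\|_\infty=z$ and $\dot w=-Q\xi$ with $\xi_i\in\Psi[w_i]$. Let $\chi(s)=\mathrm{sign}(s)(|s|-z)_+$. Both $\chi$ and $\Psi[\cdot]$ are monotone, so
\[
\frac d{dt}\,\frac12\sum_i\chi(w_i)^2=-\sum_{\text{edges }ij}a_{ij}\bigl(\chi(w_i)-\chi(w_j)\bigr)(\xi_i-\xi_j)\le0 .
\]
The sum on the left starts at zero. Hence $\|w\|_\infty\le z$ at all times, and every agent moves with speed at most $\Psi(z)$. Since $f$ has mean zero, the initial range $\max_ix_i-\min_ix_i$ is at least $z/\lambda_2$. Consensus therefore takes time at least $z/(2\lambda_2\Psi(z))$. Take the supremum over $z$.
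\end{proof}

\begin{remark}
In~\cite{Source}, protocol \eqref{B} is proposed because it needs only one evaluation of $\Psi$ per node, at the price of losing the average. Theorem~\ref{th:node} shows a further price, which is present on static graphs. In Example~\ref{ex:exp}, the least gain of \eqref{B} exceeds that of \eqref{A} by a factor of order at least $n^{2/3}/\ln n$. Using another fixed function in \eqref{B} does not remove this gap.
\end{remark}

\section{Application to formation control}\label{sec:formation}

Let the positions obey $\dot z_i=u_i$, and let $z^*\in\mathbb{R}^n$ describe a desired formation up to translation. The formation laws of~\cite{Source} are \eqref{A} and \eqref{B} with $x_j-x_i$ replaced by $z_j-z_i-(z_j^*-z_i^*)$. In higher dimension they are applied to each coordinate.

\begin{corollary}
Let $n\ge8$, and let the communication graph switch arbitrarily among relabeled copies of $\X_{n,1/n}$. There is an absolute constant $C'$ such that the edge-wise law with $\Psi(z)=e^{|z|}\mathrm{sign}(z)$ and $\kappa=C'n^{1/3}\ln n/T_c$ reaches the formation by time $T_c$ from every initial state. The node-wise law, with any $\Psi$ satisfying Assumption~\ref{as:psi}, can guarantee this only if $\kappa\ge\mu n/(512\,T_c)$.
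\end{corollary}

\begin{proof}
The error $x=z-z^*$ obeys \eqref{A} or \eqref{B}, and the formation is reached exactly when $x$ is in consensus. The first claim follows from Theorem~\ref{th:upper} and Lemma~\ref{lem:examples}~i). The second follows from Theorem~\ref{th:node} with a constant switching signal, since $\lambda_2\le256/n$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

For a fixed nondecreasing nonlinearity, $1/(\lambda_2T_c)$ is a true barrier for the gain of the node-wise protocol, up to a constant. The edge-wise protocol can go below it by a power of $n$. For regular functions, the largest saving is of order $1/I(n^{2/3})$ on unweighted graphs and $1/I(n)$ on weighted graphs. The exponential function of~\cite{Source} comes within a logarithm of the limits $n^{2/3}$ and $n$ that hold for every fixed function satisfying Assumption~\ref{as:psi}.

Two points are not settled here. The unweighted construction omits the range $\lambda_2>n/\ln^3n$, where Theorem~\ref{th:lower} already limits the speed-up to $O(\ln n)$. More importantly, the lower bounds weaken as $\mu\to0$. It is open whether a function tailored to one graph, with its settling time spread over very many scales, can exceed the speed-up $n^{2/3}$.

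\appendix
\section{An auxiliary inequality}

\begin{lemma}\label{lem:trunc}
Let $z_e\ge0$, $0\le\theta_e\le\theta$ and $\sum_e\theta_e\le S$. If $0<b\le\sum_e\theta_ez_e$, then
\[
\sum_e\Omega(z_e)\ge\frac b{2\theta}\,\Psi\Bigl(\frac b{2S}\Bigr).
\]
\end{lemma}

\begin{proof}
The terms with $z_e<b/(2S)$ contribute at most $b/2$ to $\sum_e\theta_ez_e$. The remaining $z_e$ therefore add up to at least $b/(2\theta)$. Each of them satisfies $\Omega(z_e)\ge z_e\Psi(b/(2S))$.
\end{proof}

\end{document}
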